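# Value Function Approximation Beyond Optimal Stopping: $L_p$ Theory, an Approximation Algorithm, and the Exact Cost of Leaving Hilbert Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of solving a discounted control problem from a simulated trajectory, given $K$ basis functions whose span contains the optimal $Q$–function. For $A$ actions and discount factor $\alpha$, let $p$ be the smallest even integer with $\alpha^pA<1$. The dynamic programming operator is a contraction in $L_p$, and optimal stopping has $p=2$. We propose a temporal–difference algorithm that needs on the order of $K^{p-1}$ transitions and satisfies an error bound for arbitrary bounded basis functions. We then show that the exponent $p-1$ is exactly optimal among statistical query algorithms once $\alpha^{p-2}A$ exceeds a constant depending only on $p$. For $p=4$ this constant is one. The Hilbert space condition $\alpha^2A<1$ therefore marks a phase transition: for every $A\ge2$, the cost jumps there from $K$ to $K^3$. For all remaining parameters, we determine the exponent up to a constant factor.

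## 1 Introduction

Large control problems are often solved by fitting a linear combination of basis functions to a value function along a simulated trajectory. Tsitsiklis and Van Roy (1997) justified this practice for optimal stopping. They showed that the dynamic programming operator is a contraction in the Hilbert space of the steady–state distribution, and they deduced convergence and error bounds for any choice of basis. They left open how far such guarantees extend.

For general control problems, the same iteration can diverge (Baird, 1995). Sufficient conditions for its stability are known (Melo, Meyn, and Ribeiro, 2008; Lee and Lim, 2026), but these concern a particular iteration. They do not tell us whether a better algorithm could do without the Hilbert space contraction at no extra cost.

We answer this question for algorithms that use their data through averages. The Hilbert space contraction is necessary for a cost linear in the number of basis functions, except possibly at the critical discount factor. With two actions, for example, the cost is $K$ for $\alpha<2^{-1/2}$ and $K^3$ for $2^{-1/2}<\alpha<2^{-1/4}$. These are the first two steps of a staircase $K,K^3,K^5,\ldots$, whose steps correspond to contraction in $L_2,L_4,L_6,\ldots$. We establish each higher step exactly when the number of actions is large.

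Section 2 formulates the problem, and Section 3 states the main result. Section 4 develops the algorithm, and Section 5 proves the lower bounds. Section 6 extends them to policies and to statistics of an entire trajectory. The closing section discusses related work and what remains open.

## 2 The Control Problem

At a state $x$, a controller may stop and receive $G(x)$, or may choose an action $a\in\{1,\ldots,A\}$. An action produces a random reward $g\in[-1,1]$ and a next state $x'$. Let $\alpha\in(0,1)$ and $B=1/(1-\alpha)$, and assume $|G|\le B$. Optimal stopping is the case $A=1$. Taking $G\equiv-B$ makes stopping irrelevant. Define
$$(VQ)(x)=\max\{G(x),\max_aQ(x,a)\},\qquad (FQ)(x,a)=E[g+\alpha(VQ)(x')\mid x,a].$$
Let $Q^*$ be the unique bounded fixed point of $F$, and let $J^*=VQ^*$.

The data form a trajectory $(x_t,a_t,g_t)$ that never stops, with actions drawn independently and uniformly. We are given basis functions $\phi(x,a)\in\Re^K$, and we write $(\Phi r)(x,a)=\phi(x,a)'r$. The task is to estimate the *price* $E[J^*(x_0)]$. Section 6.1 treats the task of finding a good policy.

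We measure cost in the statistical query model of Kearns (1998). A *query* is a function $f$, with values in $[-1,1]$, of $w$ consecutive transitions. The answer is any number within a *tolerance* $\tau$ of $E[f]$. This is the accuracy provided by about $\tau^{-2}$ independent samples.

An algorithm knows the state space, $\phi$, and $G$. It may choose queries adaptively and at random, may use any $w$ independent of $K$, and may compute without limit. The model includes the batch forms of temporal–difference learning, fitted value iteration, and policy gradient methods.

## 3 Basic Theory

### 3.1 Assumptions and Main Result

**Assumption 1** *The trajectory is stationary.*

We write $\pi$ for the law of $x_0$ and $\mu$ for the law of $(x_0,a_0)$. Norms $\|\cdot\|_p$ of functions refer to these laws, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 2** *We have $\|\phi(x,a)\|^2\le K$ for all $x$ and $a$.*

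**Assumption 3** *We have $Q^*=\Phi r^*$ for some $r^*$ with $\|r^*\|\le1$.*

This is the natural scaling for bounded orthonormal basis functions. The error bounds of Section 4 do not need Assumption 3.

Call $s$ *achievable* if the following holds for every $\epsilon>0$ and all large $K$. Some algorithm, using polynomially many queries of tolerance $K^{-s/2}$, estimates the price within $\epsilon$ with probability at least $2/3$ on every problem satisfying Assumptions 1 through 3. The *exponent* $\kappa(A,\alpha)$ is the infimum of the achievable $s$.

Throughout, $p$ is the smallest positive even integer with $\alpha^pA<1$, and $\beta=\alpha A^{1/p}<1$.

**Theorem 1** *For $A\ge2$, the following statements hold.*

(a) *$\kappa(A,\alpha)\le p-1$.*

(b) *If $\alpha^2A<1$, then $\kappa(A,\alpha)=1$. If $\alpha^2A>1$, then $\kappa(A,\alpha)\ge3$. In particular, $\kappa(A,\alpha)=3$ when $\alpha^4A<1<\alpha^2A$.*

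(c) *For each even $k\ge2$, there is a constant $C_k$ such that $\alpha^kA\ge C_k$ implies $\kappa(A,\alpha)\ge k+1$. In particular, $\kappa(A,\alpha)=p-1$ when $p\ge4$ and $\alpha^{p-2}A\ge C_{p-2}$.*

(d) *In all cases, $\kappa(A,\alpha)\ge(p-1)/67$.*

Merging $L$ periods into one replaces $(A,\alpha)$ by $(A^L,\alpha^L)$ and leaves $p$ unchanged. Unless $\alpha^{p-2}A=1$, the theorem gives $\kappa(A^L,\alpha^L)=p-1$ for all large $L$.

### 3.2 Preliminaries

The first lemma extends the contraction argument of Tsitsiklis and Van Roy.

**Lemma 1** *Under Assumption 1, $\|VQ-V\bar Q\|_p\le A^{1/p}\|Q-\bar Q\|_p$ and $\|FQ-F\bar Q\|_p\le\beta\|Q-\bar Q\|_p$. If $J^Q$ is the value of a policy that is greedy for $Q$, then*
$$\|J^*-J^Q\|_p\le\frac{2A^{1/p}}{1-\beta}\|Q-Q^*\|_p.$$

**Proof:** The first claim follows from $|VQ-V\bar Q|^p\le\sum_a|Q-\bar Q|^p$. By Jensen's inequality and stationarity, $(PJ)(x,a)=E[J(x')\mid x,a]$ satisfies $\|PJ\|_p\le\|J\|_p$, which gives the second. For the third, take norms in
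$$0\le J^*-J^Q\le2\max_a|Q-Q^*|+\alpha\max_aP(J^*-J^Q).$$
**q.e.d.**

## 4 An Approximation Scheme

Projections in $L_p$ can be expansive when $p\ne2$, so Lemma 1 does not lead to a stable projected iteration. We instead construct an estimate $Q$ whose temporal differences are nearly uncorrelated with $(\Phi r-Q)^{p-1}$, for all $r$ at once.

### 4.1 The Approximation Algorithm

For a scalar $q$, let $\psi(q,x,a)=(q,\phi(x,a))^{\otimes(p-1)}$. For a tensor $W$ of the same shape, let $Q_W(x,a)$ be the smallest $q\in[-B,B]$ with $\langle W,\psi(q,x,a)\rangle\le0$, or $B$ if there is none.

Start from $W_{-1}=W_0=0$, and write $Q_t=Q_{W_{t-1}}$. The *incremental algorithm* is
$$d_t=g_t+\alpha(VQ_{t+1})(x_{t+1})-Q_t(x_t,a_t),\qquad W_{t+1}=W_t+\psi(Q_t(x_t,a_t),x_t,a_t)\,d_t.$$
Suppose $p=2$ and $W=(w_0,w)$ with $w_0<0$. Then $Q_W$ is a truncation of $\Phi w/|w_0|$, and $w$ moves by $\phi\,d_t$. This is the familiar temporal–difference direction.

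The *averaged algorithm* instead uses $Q_t=Q_{W_t}$. It adds to $W_t$ an estimate of
$$\bar s_t=E_\mu\big[\psi(Q_t(x,a),x,a)\,(FQ_t-Q_t)(x,a)\big].$$

Let $S=2B(B^2+K)^{(p-1)/2}$, which bounds the norm of each sampled increment and of $\bar s_t$. For $r\in\Re^K$, let $R_r=(1+\|r\|^2)^{(p-1)/2}$.

**Theorem 2** *Under Assumptions 1 and 2, the following hold for every $r$ and $N$.*

(a) *The incremental algorithm satisfies*
$$\Big(\frac1N\sum_{t<N}E|(Q_t-Q^*)(x_t,a_t)|^p\Big)^{1/p}\le\frac{2\|\Phi r-Q^*\|_p+\big(R_rS\sqrt{3/N}\big)^{1/p}+2BN^{-1/p}}{1-\beta}.$$

(b) *If each $\bar s_t$ is estimated within $\zeta S$ in Euclidean norm, the averaged algorithm satisfies*
$$\Big\|\frac1N\sum_{t<N}Q_t-Q^*\Big\|_p\le\frac{2\|\Phi r-Q^*\|_p+\big(R_rS(N^{-1/2}+2\zeta)\big)^{1/p}}{1-\beta}.$$

Under Assumption 3, any fixed accuracy in part (a) is reached after $O(K^{p-1})$ transitions.

### 4.2 Preliminaries

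**Lemma 2** *The incremental algorithm satisfies $\|W_N\|\le S\sqrt{3N}$. The averaged algorithm satisfies $\|\sum_{t<N}\bar s_t\|\le S(\sqrt N+2\zeta N)$.*

**Proof:** Let $q=Q_W(x,a)$. The number $\langle W,\psi(q,x,a)\rangle$ is zero, or is negative with $q=-B$, or is positive with $q=B$. Hence
$$\langle W,\psi(q,x,a)\rangle\,(Y-q)\le0\qquad\text{for all }Y\in[-B,B].$$
All of our targets lie in $[-B,B]$.

In the incremental algorithm, $s_t=W_{t+1}-W_t$ therefore satisfies $\langle W_{t-1},s_t\rangle\le0$. Since $\|W_t-W_{t-1}\|\le S$, we obtain $\|W_{t+1}\|^2\le\|W_t\|^2+3S^2$.

In the averaged algorithm, $\langle W_t,\bar s_t\rangle\le0$, so $\|W_{t+1}\|\le(\|W_t\|^2+S^2)^{1/2}+\zeta S$. Induction gives $\|W_N\|\le S(\sqrt N+\zeta N)$. Finally, $W_N$ is within $\zeta SN$ of $\sum_{t<N}\bar s_t$. **q.e.d.**

### 4.3 Proof of Theorems 2 and 1(a)

We use the identity $((\Phi r)(x,a)-q)^{p-1}=\langle(-1,r)^{\otimes(p-1)},\psi(q,x,a)\rangle$. We also use the fact that, for nonnegative numbers,
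$$z^p\le\eta+cz^{p-1}\quad\text{implies}\quad z\le c+\eta^{1/p}.\tag{1}$$
Write $\epsilon_r=\|\Phi r-Q^*\|_p$.

For part (a), let $e_t=(\Phi r-Q_t)(x_t,a_t)$ and $\delta_t=(Q_t-Q^*)(x_t,a_t)$. Let $|\cdot|_p$ denote the $L_p$ norm over the trajectory and a uniform time $t<N$. By Lemma 2,
$$\frac1N\sum_{t<N}e_t^{p-1}d_t\le\eta:=R_rS\sqrt{3/N}.$$
We decompose the temporal difference as
$$d_t=e_t+\xi_t+(Q^*-\Phi r)(x_t,a_t)+\alpha(VQ_{t+1}-J^*)(x_{t+1}),$$
where $\xi_t=g_t+\alpha J^*(x_{t+1})-Q^*(x_t,a_t)$. The history through $a_t$ determines $e_t$, and $\xi_t$ has mean zero given that history.

The action $a_{t+1}$ is independent of $(Q_{t+1},x_{t+1})$, so
$$E|(VQ_{t+1}-J^*)(x_{t+1})|^p\le A\,E|\delta_{t+1}|^p.$$
Shifting time by one step increases $|\delta|_p$ by at most $2BN^{-1/p}$. Hölder's inequality now gives
$$|e|_p^p\le\eta+|e|_p^{p-1}\big(\epsilon_r+\beta|\delta|_p+2BN^{-1/p}\big).$$
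Apply (1) and $|\delta|_p\le|e|_p+\epsilon_r$.

For part (b), let $e_t=\Phi r-Q_t$ and $\delta_t=Q_t-Q^*$, with norms taken over $\mu$ and a uniform time. We have $FQ_t-Q_t=e_t+(Q^*-\Phi r)+(FQ_t-FQ^*)$. Lemmas 1 and 2 give
$$|e|_p^p\le R_rS(N^{-1/2}+2\zeta)+|e|_p^{p-1}(\epsilon_r+\beta|\delta|_p).$$
Conclude as before, and use Jensen's inequality to pass to the average of the $Q_t$.

For Theorem 1(a), we use a result of Feldman, Guzmán, and Vempala (2017). The mean of a random vector in the Euclidean unit ball of $\Re^m$ can be estimated within $C\tau$ from $2m$ queries of tolerance $\tau$, where $C$ is an absolute constant. We may thus take $\zeta=C\tau$.

Let $r=r^*$, $N=K^p$, and $\tau=K^{-s/2}$ with $s>p-1$. Since $S=O(K^{(p-1)/2})$, the bound in part (b) tends to zero. By Lemma 1, one more query yields the price. **q.e.d.**

## 5 Lower Bounds

### 5.1 Locks

Our hard problems repeat a finite game with hidden random signs. For a set $T$ of these *hidden bits*, $\chi_T$ denotes their product.

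A *round* has $L$ steps. At step $t$, a batch of hidden bits of fixed size is drawn, and then an action $a_t$ is chosen. The first batch has one of two laws, $\nu_+$ or $\nu_-$. The law of each later batch is determined by the earlier bits and actions.

At step $t$, action $a$ has a value $v_t(a)$. This is a polynomial of degree at most $d$ in the bits drawn so far, with coefficients depending on $a_1,\ldots,a_{t-1}$ and $a$. Let $y$ be a function of all bits and actions of the round. We call this structure a *lock of order $k$ and degree $d$* if three conditions hold.

**(L1)** For $t<L$ and every possible history, $v_t(a_t)=E[\max_av_{t+1}(a)\mid\text{bits and actions through step }t]$.

**(L2)** We have $E_\pm[\max_av_1(a)]=m\pm\Delta$ and $|y|\le\alpha^L\Delta$, for some $m$ and $\Delta\ge0$. Under each law, $v_1(\cdot)$ is nonconstant with positive probability.

**(L3)** Under each law and each fixed action sequence, any $k$ bits are independent and uniform, and $E[(v_L(a_L)-y)\chi_T]=0$ whenever $|T|\le k$.

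The part $v_L-y$ of the final value will be paid as a reward, and it is uncorrelated with any $k$ bits. The small remainder $y$ will be delivered by choosing between $\nu_+$ and $\nu_-$ in the next round.

**Theorem 3** *If a lock of order $k$ and degree $d$ exists for $(A,\alpha)$, then $\kappa(A,\alpha)\ge(k+1)/d$.*

### 5.2 Preliminaries

If $P$ is a polynomial of degree at most $k$ in independent uniform signs, then
$$\|P\|_j\le(j-1)^{k/2}\|P\|_2\quad(j\ge2),\qquad\|P\|_2\le e^k\|P\|_1\tag{2}$$
(O'Donnell, 2014, Theorems 9.21 and 9.22).

We also use the Hahn–Banach theorem in the following form, which we call *duality*. If a linear functional on a space of random variables satisfies $|\ell(P)|\le b\,E|P|$, then $\ell(P)=E[yP]$ for some $y$ with $|y|\le b$.

Two of our locks begin with the same *opening step*. Let $D\ge4$ be even. Draw $z\in\{\pm1\}^D$ uniformly subject to a prescribed parity, one parity for $\nu_+$ and the other for $\nu_-$. A bar denotes the average of the coordinates. Set $v_1(a)=2+(-1)^a\bar z$, which lies in $[1,3]$.

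**Lemma 3** *With a suitable assignment of the two parities, the opening step has $\Delta\ge D^{-2}$.*

**Proof:** Since $\max_av_1(a)=2+|\bar z|$, we can arrange that $\Delta$ is the absolute value of $E[|\bar z|z_1\cdots z_D]$ under the uniform law. Let $Z=z_3+\cdots+z_D$, which is even. Averaging $z_1z_2|z_1+z_2+Z|$ over $z_1$ and $z_2$ gives $1\{Z=0\}$. On that event, $z_3\cdots z_D$ is constant. Hence $\Delta=\text{Prob}[Z=0]/D\ge D^{-2}$. **q.e.d.**

### 5.3 Proof of Theorem 3

*The problems.* Fix the lock, and let $n$ be large. A *key* $\theta$ assigns a sign $\theta_{j,i}$ to each bit position $j$ of a round and each $i\in\{1,\ldots,n\}$. When the hidden bit $u_j$ is drawn, we display an independent uniform index $i_j$ and the sign $\sigma_j=u_j\theta_{j,i_j}$.

The state consists of the step number and the indices, signs, and past actions of the current round. Given the key, the state determines the hidden bits, so the lock defines a transition kernel. Set $G\equiv-B$.

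Rewards are zero before step $L$. At step $L$, the reward is $\pm1$ with mean $\rho(v_L(a_L)-y)$. Here $\rho>0$ is a small constant, chosen so that these means are at most $1/2$ in magnitude. Let $\lambda=y/(\alpha^L\Delta)$, or $\lambda=0$ if $\Delta=0$. Independently of the reward, the next round uses $\nu_\pm$ with probability $(1\pm\lambda)/2$.

We claim that, at step $t$,
$$Q^*(x,a)=\rho\,\alpha^{L-t}(c+v_t(a)),\qquad c=\frac{\alpha^Lm}{1-\alpha^L}.\tag{3}$$
For $t<L$, Bellman's equation is (L1). For $t=L$, its right–hand side is
$$\rho(v_L-y)+\rho\alpha^L(c+m+\lambda\Delta)=\rho(c+v_L).$$
Some states encode impossible histories and are never reached. At these we choose any transition and let the reward equal the Bellman residual of (3), which lies in $[-1,1]$ for small $\rho$. Then (3) holds everywhere.

Expression (3) is a polynomial of degree at most $d$ in $\theta$, and its coefficients are known functions of $(x,a)$. Let $K=\Theta(n^d)$ be the number of monomials. Take the coefficients times $\sqrt K$ as basis functions, and the monomials divided by $\sqrt K$ as weights. For small $\rho$, independent of $n$, Assumptions 2 and 3 hold.

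The hidden bits, actions, and rewards form a finite chain that depends on neither $\theta$ nor $n$. Start it from a stationary law. By (L3), the mean reward is zero, so $E_\mu[Q^*]=\alpha E_\pi[J^*]$. It follows that
$$(1-\alpha)E_\pi[J^*]=E_\mu[J^*-Q^*].$$
By (L2), the price is a positive constant, independent of $\theta$ and $n$.

In the *null problem*, the displayed signs and the end–of–round rewards are independent and uniform. It has the same basis functions, and $Q^*=0$.

*The queries.* A query $f$ sees a bounded number of rounds. Condition on the actions and the starting step number. Consider $E[\chi_T\,g_H]$, where $T$ is a set of hidden bits in these rounds and $g_H$ is the product of the final rewards in a set $H$ of rounds.

Suppose $T$ and $H$ are not both empty, and consider the last round that they involve. Given the earlier rounds, its law is a mixture of those generated by $\nu_+$ and $\nu_-$. By (L3), the expectation vanishes unless $T$ contains more than $k$ bits of that round.

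The density of the observed rounds relative to the null problem is therefore
$$1+\sum_Tc_T\prod_{j\in T}\sigma_j\theta_{j,i_j}.\tag{4}$$
Here $c_T\in[-1,1]$ depends only on the step number, actions, and rewards. Each $T$ contains more than $k$ bits of a single round.

Fix $T$. The product $\prod_{j\in T}\theta_{j,i_j}$ reduces to a monomial $\theta_U$, where $U$ depends on the indices. Given the indices of the other rounds, $U$ determines the indices of $T$ in that single round. Each value of $U$ thus has probability at most $n^{-(k+1)}$.

The contribution of $T$ to $E_\theta[f]-E_{\rm null}[f]$ is a polynomial in $\theta$, and its coefficient on $\theta_U$ is at most $\text{Prob}[U]$ in magnitude. For a uniform key, its mean square is at most
$$\sum_U\text{Prob}[U]^2\le n^{-(k+1)}.$$
The number of sets $T$ and the degrees of these polynomials are bounded. By (2), every fixed $L_j$ norm of $E_\theta[f]-E_{\rm null}[f]$ is $O(n^{-(k+1)/2})$.

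Let $s<(k+1)/d$. By Markov's inequality, the probability that $|E_\theta[f]-E_{\rm null}[f]|>K^{-s/2}$ decays faster than any power of $n$, uniformly in $f$.

Run an algorithm with exact answers from the null problem. Its queries are then independent of $\theta$. With probability $1-o(1)$, all of its polynomially many answers are also valid for the problem with key $\theta$. If $\epsilon$ is less than half the price of that problem, the algorithm cannot succeed on both problems with probability $2/3$. **q.e.d.**

### 5.4 Proof of Theorem 1(b)

A single uniform bit $u$, with $L=1$, $v_1(a)=(-1)^au$, and $y=0$, is a lock of order zero and degree one. Hence $\kappa\ge1$ always. It remains to construct a lock of order two and degree one whenever $\alpha^2A>1$.

A prize hidden behind one of $A^L$ action sequences is worth $\alpha^L$ to an informed controller, but its $L_2$ norm is only $A^{-L/2}$. This will let us cancel its linear correlations with a small $y$. The quadratic correlations need a separate argument, because maximization is not symmetric under a change of sign.

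A *value process* of depth $L$ produces a vector $e_t\in\mathbb Q^A$ at each step $t\le L$. It may also produce auxiliary variables, which are part of its history. The law at each step has finite support and rational probabilities, and it depends on the history and the earlier actions. We require
$$E[\max_ae_{t+1}(a)\mid\text{history and actions through }t]=e_t(a_t).$$
The *root value* is $E[\max_ae_1(a)]$. Positive rational multiples and rational mixtures of value processes are value processes.

Write $e=(e_1,\ldots,e_L)$, and write $E_s$ for expectation under the action sequence $s$.

**Lemma 4** *Let $P_s$, one for each action sequence, be quadratic forms in $e$. Suppose that*
$$\mathcal C=\sum_sE_s[e_L(s_L)P_s(e)]$$
*is nonnegative for every value process. Then $\mathcal C=0$ for every value process. If also every $P_s\le0$, then every $P_s=0$.*

**Proof:** Write $h=(e_1,\ldots,e_{L-1})$. For a sequence $\omega$ of $L-1$ actions, let
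$$f_\omega(h,e_L)=\sum_ae_L(a)P_{\omega a}(h,e_L).$$
The law of $e$ does not depend on the last action, so $\mathcal C=\sum_\omega E_\omega[f_\omega]$.

We show by induction on $L$ that every $f_\omega$ vanishes identically. This gives the first claim. It also gives the second, since nonpositive forms $P_{\omega a}$ must then vanish on the open set where $e_L>0$.

For $L=1$, every rational point mass is a value process. The cubic form $f$ is thus nonnegative and odd, and hence zero.

Let $L>1$, and fix $\omega$ and a rational $h$. Some value process produces $h$ with positive probability under $\omega$. Indeed, at each step we can draw the desired vector with probability $1/2$, and a compensating constant vector otherwise. On the event that $h$ occurs, we may use any law for $e_L$ with $E[\max_ae_L(a)]=v$, where $v=e_{L-1}(\omega_{L-1})$. Therefore $E[f_\omega(h,e_L)]$ is bounded below over all such laws.

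Take $e_L=\Lambda u$ with probability $1/\Lambda$, where $u\in\mathbb Q^A$, and take a bounded compensating constant vector otherwise. Let $\Lambda\to\infty$. The part of $f_\omega$ that is cubic in $e_L$ must be nonnegative, so it vanishes. The part that is quadratic in $e_L$ must then be nonnegative. It is linear in $h$, so it also vanishes. Hence
$$f_\omega=\sum_ae_L(a)\,c_{\omega a}(h),\qquad c_{\omega a}(h)=P_{\omega a}(h,0).$$
Sending one coordinate of $e_L$ to $-\infty$, with the others equal to $v$, shows that $c_{\omega a}\le0$.

Any value process of depth $L-1$ can be extended by the constant vector $e_L\equiv e_{L-1}(a_{L-1})$. The nonpositive forms $\sum_ac_{\omega a}$ therefore satisfy the hypothesis at depth $L-1$, and they vanish by induction. Every $c_{\omega a}$ is then zero. **q.e.d.**

**Lemma 5** *For each $L$, there is a value process with root value one, and a function $y_0$ of its history and actions, such that*
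$$E_s[(e_L(s_L)-y_0)P(e)]=0$$
*for all $s$ and all polynomials $P$ of degree at most two. Moreover, $|y_0|\le CL^2A^{-L/2}$, where $C$ depends only on $A$.*

**Proof:** Let $b$ be a rational number of order $L^2A^{-L/2}$, with a sufficiently large constant. For a family $P=(P_s)$ of polynomials of degree at most two, define
$$\Gamma=\sum_sE_s\big[e_L(s_L)P_s(e)-b|P_s(e)|\big].$$
We will show that each nonzero family has $\Gamma<0$ for some process with root value one.

This suffices for the following reason. Consider the vector of moments $E_s[(e_L(s_L)-y_0)M(e)]$, indexed by $s$ and the monomials $M$ of degree at most two. Let it range over processes with root value one and rational $|y_0|\le b$. These vectors are rational. Taking $y_0=b\,\text{sign}(P_s)$ shows that every nonzero linear functional is negative on one of them. Zero therefore lies in their convex hull, with rational weights. The corresponding mixture is the required process.

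Fix a nonzero $P$, and define $\mathcal C$ from its homogeneous quadratic parts.

Suppose first that some process, with root value $v$, has $\mathcal C<0$. With probability $1/\Lambda$, use this process multiplied by $\Lambda$. Otherwise, use the constant process with value $(1-v)/(1-1/\Lambda)$. The mixture has root value one, and $\Gamma\le\Lambda^2\mathcal C+O(\Lambda)<0$ for large $\Lambda$.

Otherwise, Lemma 4 gives $\mathcal C=0$ for every process. We then mix the following two processes with equal weights.

- The *prize process* draws a uniform action sequence $s^*$. It sets $e_t(a)=2$ if $(a_1,\ldots,a_{t-1},a)$ is a prefix of $s^*$, and $e_t(a)=0$ otherwise. Its root value is two.
- The *noise process* starts from zero and sets $e_t(a)=e_{t-1}(a_{t-1})+\gamma\xi_{t,a}$, where $\gamma=A^{-\lceil L/2\rceil}$. The $\xi_{t,a}$ are independent and uniform on $\{-1,0,1\}$, shifted so that $E[\max_a\xi_{t,a}]=0$. Its root value is zero, and $|e_L(a)|\le2L\gamma$.

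Let $N_s=E_s|P_s|$ under the noise process. The map from $\xi$ to $e$ is linear and invertible, so we may regard $P_s$ as a polynomial in $\xi$. Expand it in products of the orthonormal polynomials of the $\xi_{t,a}$. There are $O(L^2)$ such products of total degree at most two, and they are uniformly bounded. Each coefficient is thus $O(N_s)$. It follows that $\sum_sN_s>0$, and that the absolute monomial coefficients of $P_s$ in $\xi$ sum to $O(L^2N_s)$.

A point $e$ with entries in $[0,2]$ corresponds to $|\xi_{t,a}|\le2/\gamma$. At such a point, the affine part of $P_s$ is $O(L^2N_s/\gamma)$. Under the prize process, $e_L(s_L)$ is nonzero with probability $A^{-L}$, and the quadratic parts contribute $\mathcal C=0$. For the mixture, we obtain
$$2\Gamma\le\sum_sN_s\big(O(L^2A^{-L}/\gamma)+2L\gamma-b\big)<0.$$
**q.e.d.**

We now build the lock. Begin with the opening step with $D=4$, treating $z$ for the moment as an auxiliary variable. Follow it with an independent copy of the process of Lemma 5, multiplied by $w=v_1(a_1)$. Set $y=wy_0$.

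The round has $L+1$ steps and satisfies (L1). Since $\alpha\sqrt A>1$, we have $3CL^2A^{-L/2}\le\alpha^{L+1}/16$ for large $L$. Lemma 3 then gives (L2).

Fix an action sequence. The first two moments of $\bar z$ do not depend on the parity. The means and covariances of the values $v_t(a)$ are therefore the same under $\nu_+$ and $\nu_-$. Conditioning on $z$ and applying Lemma 5 shows that the final value minus $y$ is orthogonal to every polynomial of degree at most two in the values.

It remains to express the values as affine functions of hidden bits. Center the values and orthogonalize them in order of appearance, without normalizing. This gives uncorrelated, mean–zero, rational variables $\zeta_j$, of which we discard those that vanish. Each value is an affine function of the $\zeta_j$ produced so far, with coefficients depending only on earlier actions.

Choose an integer $R$ such that, for all $j$ and all action histories, $R\zeta_j$ and $M_j=R^2E[\zeta_j^2]$ are even integers and $R|\zeta_j|\le M_j$. When $\zeta_j$ appears, draw $M_j$ hidden bits uniformly subject to their sum being $R\zeta_j$. The values are affine in these bits.

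Given the underlying history, one bit of group $j$ has mean $R\zeta_j/M_j$. A product of two bits of that group has mean
$$\frac{R^2\zeta_j^2-M_j}{M_j(M_j-1)}.$$
Different groups are conditionally independent. Thus every product of one or two bits has a conditional mean that is a mean–zero polynomial of degree at most two in the values. This gives (L3) for these bits.

Finally, record the underlying history in binary as it is produced, storing each digit as the parity of three otherwise uniform bits. The hidden bits then determine the history. Pad the batches to fixed sizes with independent uniform bits. Any product of at most two bits that includes one of these additional bits has conditional mean zero, so (L3) still holds with $k=2$.

Theorem 3 gives $\kappa\ge3$. **q.e.d.**

### 5.5 Proof of Theorem 1(c)

Let $M$ be the largest integer with $4e^k(M+1)^{k/2}\le A$. Let $E_0$ denote uniform expectation on $\{\pm1\}^M$.

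For $P$ of degree at most $k$, the Cauchy–Schwarz inequality and (2) give $\max|P|\le e^k(M+1)^{k/2}E_0|P|$. By duality, there is a function $h$ with $|h|\le1/2$ such that
$$E_0[hP]=\frac{P(\mathbf 1)+P(-\mathbf 1)}{A}$$
for all such $P$. By symmetrizing, we may take $h$ to be even.

Let $\nu$ have density $1-h$ relative to the uniform law, together with additional masses $1/A$ at $\mathbf 1$ and $-\mathbf 1$. Then $\nu$ is a symmetric probability law. It agrees with the uniform law on polynomials of degree at most $k$, and it dominates half of the uniform law.

The lock has one step. For each action, draw $u_a\in\{\pm1\}^M$ independently, from $\nu$ under $\nu_+$ and uniformly under $\nu_-$. Add $k+1$ bits that are uniform subject to a parity recording which law was used. Set $v_1(a)=\bar u_a$.

Let $P$ have degree at most $k$. Since $k$ is even, its odd part $P_o$ has degree at most $k-1$. Therefore
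$$|E_\nu[\bar uP]|=|E_\nu[\bar uP_o]|=|E_0[\bar uP_o]|\le\frac{e^k}{\sqrt M}E_0|P_o|\le\frac{2e^k}{\sqrt M}E_\nu|P|.$$
The same bound holds with the uniform law in place of $\nu$. Duality gives functions $y_\pm$, bounded by $2e^k/\sqrt M$, such that $\bar u-y_\pm(u)$ is orthogonal to all such $P$ under the respective law. Let $y=y_\pm(u_{a_1})$, according to the recorded parity. By independence across actions, (L3) holds.

Under $\nu_+$, some $u_a$ equals $\mathbf 1$ with probability at least $1-1/e$, and $E|\bar u_1|\le M^{-1/2}$. Under $\nu_-$, the averages are sub–Gaussian. Hence
$$E_+[\max_a\bar u_a]\ge1-1/e-M^{-1/2},\qquad E_-[\max_a\bar u_a]\le\sqrt{2\ln A/M}.$$
For fixed $k$, $M$ is of order $A^{2/k}$. If $\alpha^kA\ge C_k$ with $C_k$ large, then both $A$ and $\alpha\sqrt M$ are large. We obtain $\Delta\ge1/5$ and $|y|\le\alpha/5$, which gives (L2).

The lock has order $k$ and degree one, so $\kappa\ge k+1$. **q.e.d.**

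### 5.6 Proof of Theorem 1(d)

Let $p_*=\ln A/\ln(1/\alpha)$, so that $p-1\le p_*+1$. Since $\kappa\ge1$, it suffices to prove $\kappa\ge p_*/66$ when $p_*>66$.

Let $\ell=\lfloor\log_2A\rfloor$, and map the actions onto $\{\pm1\}^\ell$. For a large even $D$, set $L=1+\lceil30D/\ell\rceil$ and $M=\ell(L-1)$. Let $d$ be the smallest odd integer with $3e^{-d/2}\le\alpha^LD^{-2}$. Since $\ln A\le\ell\ln3$,
$$\lim_{D\to\infty}\frac dD=\frac{60\ln(1/\alpha)}{\ell}\le\frac{66}{p_*}<1.$$

The first batch contains the $D$ bits of the opening step and $M$ independent uniform bits $u$. Later batches are empty. Actions $a_2,\ldots,a_L$ specify a string $s\in\{\pm1\}^M$. With $w=v_1(a_1)$ and $j=\ell(t-1)$, set
$$v_t(a_t)=w\Big(\frac{s_1u_1+\cdots+s_ju_j+M-j}{M}\Big)^d.$$
The best next action copies the next block of $u$, so (L1) holds.

Let $P(u)$ have degree less than $D$. Let $q=4D/d\ge2$, with conjugate exponent $q'$. Hölder's inequality, interpolation between $L_1$ and $L_2$, and (2) give
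$$|E[\bar u^dP]|\le\|\bar u\|_{4D}^d\,\|P\|_{q'}\le(4D/M)^{d/2}e^{2D/q}\|P\|_1\le e^{-d/2}\|P\|_1,$$
because $M\ge4e^2D$. By duality, there is a function $y_0$ with $|y_0|\le e^{-d/2}$ such that $\bar u^d-y_0(u)$ is orthogonal to all such $P$.

Set $y=w\,y_0(s_1u_1,\ldots,s_Mu_M)$. Lemma 3 and the choice of $d$ give (L2), and (L3) holds with order $D-1$. The degree is $d+1$. Thus $\kappa\ge D/(d+1)$, and we let $D\to\infty$. **q.e.d.**

## 6 Extensions

### 6.1 Policies

Theorem 1 also holds if the task is to find a policy whose value from $\pi$ is within $\epsilon$ of optimal. The upper bound follows from Lemma 1 and Theorem 2(b).

For the lower bounds, note that the return of any policy over $w$ steps is the expectation of a function of $w$ observed transitions, with importance weights at most $A^w$. One further query therefore converts a near–optimal policy into an estimate of the price. The same weights show that nothing is gained by querying windows in which the algorithm chooses the actions.

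### 6.2 Statistics of an Entire Trajectory

Queries cannot compare distant parts of a trajectory, as spectral methods do. Low–degree tests (Hopkins, 2018) cover such comparisons, and the same problems are hard for them.

**Theorem 4** *Consider the problems built from a lock of order $k$ in Section 5.4 or 5.5, with a uniform key, and fix $\delta>0$. Let $f$ be a function of $N\le K^{(k+1)/2-\delta}$ consecutive rounds. Suppose that $f$ is a sum of terms, each depending on at most $\Lambda=K^{\delta/(k+1)}$ displayed signs and arbitrarily on the indices, actions, and rewards. Then, as $K\to\infty$,*
$$|E[f]-E_{\rm null}[f]|=o\Big(\sqrt{\text{Var}_{\rm null}[f]}\Big).$$

**Proof:** Condition on the actions. Since $v_L$ is affine in the bits, (L3) shows that $E[y]$ is the same under $\nu_+$ and $\nu_-$. The law of a round is affine in the previous $y$. Hence the rounds before any given round are independent of the rounds after it.

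Split the rounds involved in $\chi_Tg_H$ into maximal runs of consecutive rounds. The expectation factors over runs. As in Section 5.3, it vanishes unless each run ends in a round containing more than $k$ bits of $T$. Its magnitude is at most $2^{-|H|}$, because the rewards are independent given the bits and have means at most $1/2$ in magnitude.

Average (4) over the key and expand it in the signs and rewards. The terms for different $(T,H)$ are orthogonal under the null law, and only those with $|T|\le\Lambda$ correlate with $f$. A term is nonzero only if its indices pair up, which has probability at most $(\Lambda/n)^{|T|/2}$. Its mean square is thus at most $4^{-|H|}(\Lambda/n)^{|T|/2}$.

We sum this bound run by run. The last round of a run has at most $N$ locations and contributes $O((\Lambda/n)^{(k+1)/2})$. Each earlier round contributes a factor $1/4+o(1)$. The total is at most
$$\sum_{j\ge1}\big(CN(\Lambda/n)^{(k+1)/2}\big)^j,$$
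which tends to zero because $K=\Theta(n)$. Apply the Cauchy–Schwarz inequality. **q.e.d.**

In particular, these tests need $K^{3/2-o(1)}$ transitions as soon as $\alpha^2A>1$.

## 7 Conclusion

Optimal stopping has only one continuing action, so it lies in the Hilbert space regime for every discount factor. For general control, that regime ends exactly at $\alpha^2A=1$. Beyond it, the space in which the dynamic programming operator contracts governs the cost of approximation.

The obstacle is computational. When the process mixes rapidly, exhaustive search over greedy policies needs a number of samples nearly linear in $K$, for every fixed $A$, $\alpha$, and $\epsilon$ (Kearns, Mansour, and Ng, 1999). The obstacle is also tied to trajectory data, since repeated simulation from the same state removes the dependence on $K$ (Kearns, Mansour, and Ng, 2002).

The closest earlier positive results are those of Munos (2007) and of Xie and Jiang (2021). Munos bounds the error of approximate value iteration in $L_p$, but requires every iterate to be well approximated. Xie and Jiang need only $Q^*$ to be well approximated, but they assume bounded transition densities and enumerate the function class. Weisz, Amortila, and Szepesvári (2021) and Foster et al. (2022) prove statistical lower bounds, and Kane et al. (2022) prove computational hardness with a growing horizon. To our knowledge, no earlier work identifies the exponent of $K$ at fixed $A$ and $\alpha$, or a threshold at which it changes.

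Several of our tools are borrowed. The rule defining $Q_W$ is defensive forecasting (Vovk, Takemura, and Shafer, 2005), a relative of the approachability strategy of Blackwell (1956). Hiding a key behind random indices follows Feldman, Perkins, and Vempala (2018), and the use of moment matching follows Diakonikolas, Kane, and Stewart (2017). The exponent $\kappa$ plays a role similar to that of the generative exponent of Damian et al. (2024) in regression.

Three questions remain. We have not settled the critical case $\alpha^2A=1$. For even $k\ge4$, we locate the threshold on $\alpha^kA$ only between $1$ and $C_k$. Finally, our lower bounds concern statistical queries and low–degree tests, and we do not claim that $p-1$ is the optimal exponent among all polynomial–time algorithms.
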